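# A short proof of the pseudovalue expansion in nonparametric median regression

Claude

*Autonomous unpublished manuscript*

**Summary.** For the median regression model $X_k=\theta(x_k)+\xi_k$ with unknown, possibly heavy-tailed noise, Belitser constructed pseudovalues satisfying $Y_k=\theta(x_k)+\varepsilon_k+\mu_k+\nu_k$. Here the $\varepsilon_k$ are independent and two-valued, $\mu_k$ is a small martingale difference, and $\nu_k$ is of still smaller order. His proof combines two separate expansions with a quoted convergence theorem for a recursive estimator.

We give a short self-contained proof. One identity for the mean step of the recursion yields both the convergence theorem and an exact product formula for $\nu_k$. The assumptions and the statistics are unchanged, and the powers of $\log n$ in both remainder bounds are halved.

*AMS subject classifications.* Primary: 62G20, 62G35; secondary: 62L20.

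*Key words and phrases:* median regression, pseudovalues, stochastic approximation, Doob decomposition.

## 1 Introduction

Let the data be

$$X_k=\theta(x_k)+\xi_k,\qquad k=0,1,\dots,n, \tag{1}$$

where $\theta$ is an unknown function on $[0,1]$ and the $\xi_k$ are independent with unknown densities $f_k$. Given positive constants $\delta,p,M_\xi,L_\xi$, the class $\mathcal P_\xi$ consists of the noise distributions such that, for every $k$:

**P1.** $\int_{-\infty}^0 f_k(u)\,du=1/2$;

**P2.** $p\le f_k(u)\le M_\xi$ for $|u|\le\delta$;

**P3.** $|f_k(u)-f_k(v)|\le L_\xi|u-v|$ for all $u,v$, and $f_k(0)=\varphi$, where the unknown number $\varphi$ does not depend on $k$.

The design points are deterministic and satisfy, for a constant $D$:

**D1.** $0=x_0\le x_1\le\dots\le x_n=1$;

**D2.** $|x_j-x_k|\le D|j-k|/n$ for all $j,k$.

The signal ranges over

$$\Theta_\beta=\{\theta:\ |\theta(0)|\le H,\ \ |\theta(u)-\theta(v)|\le L|u-v|^\beta,\ u,v\in[0,1]\},\qquad 0<\beta\le1 .$$

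This also covers the Hölder class $\mathcal H_\alpha(H',L')$ of any smoothness $\alpha=r+\beta_0$, with $r\ge0$ an integer and $0<\beta_0\le1$. That class is defined by $|\theta^{(j)}(0)|\le H'$ for $j\le r$ and $|\theta^{(r)}(u)-\theta^{(r)}(v)|\le L'|u-v|^{\beta_0}$. It lies in $\Theta_\beta$ with $\beta=\min\{\alpha,1\}$, $H=H'$ and $L=L'+rH'$.

Nonparametric versions of Tukey's pseudovalues [10] go back to Korostelev [8]. Belitser and Korostelev [2] expanded them in model (1) for identically distributed noise with known $\varphi$. The underlying recursive estimator was studied further by Belitser and van de Geer [5], and more general tracking algorithms by Belitser and Serra [3, 4]. Belitser [1, Theorem 2] obtained the expansion for unknown $\varphi$, uniformly over $\Theta_\beta$ and $\mathcal P_\xi$. This is the theorem we prove.

The proof in [1], the only one we know of, has three parts. A mean square bound for the recursive estimator is quoted from [5]. Auxiliary pseudovalues, which use the true $\varphi$, are then expanded. A second expansion compares them with the actual pseudovalues, which use an estimator $\hat\varphi_k$. Each expansion has its own pair of remainder sequences, defined by cases according to whether the recursion is truncated, and each needs a bound on the probability of truncation.

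We instead write the conditional mean of the step of the recursion exactly as $-2q_kd_k$, whether or not it is truncated. Here $d_k$ is the current error and $q_k$ is a random slope. Since $q_k$ is bounded away from zero, the mean square bound follows by expanding one square. The same identity shows that the conditional bias of the actual pseudovalue equals

$$d_k\,(\hat\varphi_k-q_k)/\hat\varphi_k ,$$

a product of two small errors. The auxiliary pseudovalues, the four remainder sequences, the truncation probabilities and the quoted theorem are therefore not needed.

The individual tools have precedents. Representing a mean step by a random slope is condition (A1) of Belitser and Serra [4], who also work on a window of recent steps. They then unroll the recursion into random products and apply Abel summation, which we avoid. Expanding the squared error goes back to Robbins and Monro [9]. For drifting targets, one-step inequalities relative to a fixed comparison point are used by Cutler, Drusvyatskiy and Harchaoui [6]. Product-type errors for quantile pseudo-outcomes appear in Kallus and Oprescu [7]. From [1] we retain the computation of the conditional moments of a sign, the Cauchy–Schwarz bound on a product of errors, and the splitting of $\hat\varphi_k-\varphi$ into a martingale and a bias. No result of these papers is assumed below.

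## 2 The recursive estimator

Write $\theta_k=\theta(x_k)$, fix $M>H+L$, and put

$$h=n^{-1/(2\beta+1)},\qquad \gamma=n^{-2\beta/(2\beta+1)}\log n .$$

Let $\operatorname{sign}u$ be $1$ for $u\ge0$ and $-1$ for $u<0$. The estimator used in [1] is

$$\hat\theta_0=0,\qquad \hat\theta_{k+1}=\hat\theta_k+\gamma S_k,\qquad
S_k=\begin{cases}\operatorname{sign}(X_k-\hat\theta_k),&|\hat\theta_k|\le M,\\ -\hat\theta_k,&|\hat\theta_k|>M.\end{cases} \tag{2}$$

Let $\mathcal A_k=\sigma(\xi_0,\dots,\xi_k)$, with $\mathcal A_{-1}$ trivial. We write $E_k=E[\,\cdot\,|\mathcal A_{k-1}]$ and $\|V\|=(EV^2)^{1/2}$. The error $d_k=\hat\theta_k-\theta_k$ is $\mathcal A_{k-1}$-measurable, and $\xi_k$ is independent of $\mathcal A_{k-1}$.

The letter $C$ stands for constants depending only on $\beta,H,L,M,D,\delta,p,M_\xi,L_\xi$ and on the number $\epsilon$ of Section 3. Thus every bound is uniform over $\Theta_\beta$ and $\mathcal P_\xi$. In all estimates, $n\ge3$ is so large that $\gamma\le1$. Then

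$$h^2\le h^{2\beta}=(nh)^{-1}\le\gamma\le1 . \tag{3}$$

A step of (2) either moves a point of $[-M,M]$ by $\gamma$ or multiplies the current value by $1-\gamma$. Hence $|\hat\theta_k|\le M+1$ by induction. Since $|\theta_k|\le H+L$, the variables $\hat\theta_k$, $d_k$ and $S_k$ are all bounded by a constant.

Finally, set

$$a=\min\Big\{p,\ \frac{p\delta}{M+H+L},\ \frac14\Big\},\qquad m=\lceil nh/a\rceil ,$$

so that $m\le Cnh$ and $a\gamma m\ge\log n$.

**Theorem 1** *For $m\le k\le n$, we have $\|d_k\|\le C\sqrt\gamma$.*

The proof rests on the following description of a single step, which is verified in Section 4.

**Lemma 1** *For $0\le k\le n$ there is an $\mathcal A_{k-1}$-measurable variable $q_k$ such that*

$$E_kS_k=-2q_kd_k,\qquad a\le q_k\le C, \tag{4}$$

$$|q_k-\varphi|\le C|d_k|,\qquad E_k(S_k-\operatorname{sign}\xi_k)^2\le C|d_k| . \tag{5}$$

**Proof of Theorem 1.** Fix $k$, and compare the recent iterates with the single target $\theta_k$: put $u_j=\hat\theta_j-\theta_k$ for $k-m\le j\le k$. By D2 and (3),

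$$(u_j-d_j)^2=(\theta_j-\theta_k)^2\le L^2(Dm/n)^{2\beta}\le C\gamma .$$

Therefore $2u_jd_j\ge u_j^2-(u_j-d_j)^2\ge u_j^2-C\gamma$. For $j<k$ we have $u_{j+1}=u_j+\gamma S_j$, so (4) gives

$$E_ju_{j+1}^2=u_j^2-4\gamma q_ju_jd_j+\gamma^2E_jS_j^2\le(1-2a\gamma)u_j^2+C\gamma^2 .$$

Take expectations and iterate $m$ times. Since $u_k=d_k$, $|u_{k-m}|\le C$ and $0<2a\gamma<1$,

$$Ed_k^2\le Ce^{-2a\gamma m}+\frac{C\gamma^2}{2a\gamma}\le Cn^{-2}+C\gamma\le C\gamma .\qquad\square$$

**Remark 1** This argument uses only (4), which does not need P3. It therefore also proves the bound $Ed_k^2\le C\gamma\log n$ quoted in [1, Theorem 1], for the same indices and under the same assumptions P1 and P2.

## 3 Pseudovalues

For $k=1,\dots,n$, the estimator of $\varphi$ and the pseudovalues of [1] are

$$\hat\varphi_k=\max\Big\{p,\ \frac1{2kh}\sum_{i=0}^{k-1}I\{|X_i-\hat\theta_i|\le h\}\Big\},\qquad
Y_k=\hat\theta_k+\frac{S_k}{2\hat\varphi_k},$$

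where $I$ denotes an indicator. (In [1], $\varphi$ and $\hat\varphi_k$ are written $f_0$ and $\hat f_{0,k}$.) Note that $\hat\varphi_k$ is $\mathcal A_{k-1}$-measurable. The variables

$$\varepsilon_k=\frac{\operatorname{sign}\xi_k}{2\varphi}$$

are independent and, by P1, take the values $\pm1/(2\varphi)$ with equal probabilities.

**Theorem 2** *There is a decomposition*

$$Y_k=\theta_k+\varepsilon_k+\mu_k+\nu_k,\qquad k=1,\dots,n,$$

*in which $\{\mu_k\}$ is a martingale difference sequence for $\{\mathcal A_k\}$, with the following property. For every $\epsilon\in(0,1]$ and all sufficiently large $n$,*

$$\max_{\epsilon n\le k\le n}E\mu_k^2\le C\sqrt\gamma=C\,n^{-\beta/(2\beta+1)}(\log n)^{1/2}, \tag{6}$$

$$\max_{\epsilon n\le k\le n}E|\nu_k|\le C\gamma=C\,n^{-2\beta/(2\beta+1)}\log n, \tag{7}$$

*uniformly over $\theta\in\Theta_\beta$ and the noise distributions in $\mathcal P_\xi$.*

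**Remark 2** Theorem 2 of [1] is this assertion with the larger factors $\log n$ in (6) and $(\log n)^2$ in (7).

We need one more estimate, also proved in Section 4.

**Lemma 2** *For $\epsilon n\le k\le n$, we have $\|\hat\varphi_k-\varphi\|\le C\sqrt\gamma$.*

**Proof of Theorem 2.** The remainder

$$R_k=Y_k-\theta_k-\varepsilon_k=d_k+\frac{S_k}{2\hat\varphi_k}-\varepsilon_k$$

is bounded and $\mathcal A_k$-measurable. Take its Doob decomposition,

$$\nu_k=E_kR_k,\qquad \mu_k=R_k-\nu_k .$$

The expansion and the martingale difference property then hold by definition. Let $n$ be so large that $m\le\epsilon n$, which is possible because $m/n\le Ch\to0$. Then Theorem 1 and Lemma 2 both apply for $\epsilon n\le k\le n$.

Since $E_k\varepsilon_k=0$, identity (4) gives

$$\nu_k=\frac{d_k(\hat\varphi_k-q_k)}{\hat\varphi_k}.$$

By $\hat\varphi_k\ge p$, the Cauchy–Schwarz inequality and (5),

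$$E|\nu_k|\le p^{-1}\|d_k\|\,\big(\|\hat\varphi_k-\varphi\|+C\|d_k\|\big)\le C\gamma ,$$

which is (7). For (6), write

$$R_k=d_k+\frac{S_k-\operatorname{sign}\xi_k}{2\hat\varphi_k}+\frac{\varepsilon_k(\varphi-\hat\varphi_k)}{\hat\varphi_k}.$$

Subtracting a conditional mean does not increase the second moment. Using $\hat\varphi_k\ge p$, $|\varepsilon_k|\le1/(2p)$ and (5), we obtain

$$E\mu_k^2\le ER_k^2\le C\big(\|d_k\|^2+E|d_k|+\|\hat\varphi_k-\varphi\|^2\big)\le C\sqrt\gamma .\qquad\square$$

**Remark 3** The $\mu_k$ are orthogonal. So for deterministic weights $w_k$, $\epsilon n\le k\le n$, Theorem 2 gives

$$E\Big|\sum_k w_kY_k-\sum_k w_k(\theta_k+\varepsilon_k)\Big|\le C\gamma^{1/4}\Big(\sum_k w_k^2\Big)^{1/2}+C\gamma\sum_k|w_k| .$$

Let $\beta=\min\{\alpha,1\}$, and suppose that $\sum|w_k|=O(1)$ and $\sum w_k^2=O(n^{-2\alpha/(2\alpha+1)})$. Then the right side is $o(n^{-\alpha/(2\alpha+1)})$. As discussed for kernel estimators in [1], smoothing the pseudovalues is then equivalent, at the minimax scale for $\mathcal H_\alpha$, to smoothing $\theta_k+\varepsilon_k$.

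## 4 Proofs of the lemmas

**Proof of Lemma 1.** Suppose first that $|\hat\theta_k|\le M$. Then $S_k=\operatorname{sign}(\xi_k-d_k)$ and $|d_k|\le M+H+L$. Define

$$q_k=\int_0^1f_k(td_k)\,dt ,$$

so that $q_k|d_k|$ is the conditional probability that $\xi_k$ falls between $0$ and $d_k$. By P1,

$$E_kS_k=-2\int_0^{d_k}f_k(u)\,du=-2q_kd_k .$$

If $|d_k|\le\delta$, then $p\le q_k\le M_\xi$ by P2. Otherwise $p\delta\le q_k|d_k|\le1/2$ by P2 and P1, so $p\delta/(M+H+L)\le q_k\le1/(2\delta)$. This proves (4). Next, P3 gives $|q_k-\varphi|\le L_\xi|d_k|$. The signs of $\xi_k-d_k$ and $\xi_k$ differ just when $\xi_k$ falls between $0$ and $d_k$, so $E_k(S_k-\operatorname{sign}\xi_k)^2=4q_k|d_k|$. This proves (5).

Suppose now that $|\hat\theta_k|>M$, so that $S_k=-\hat\theta_k$. Since $|\theta_k|\le H+L<M$, the error $d_k$ has the sign of $\hat\theta_k$, and

$$0<M-H-L\le|d_k|\le2|\hat\theta_k| .$$

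Thus $q_k=\hat\theta_k/(2d_k)$ lies in $[1/4,C]$ and satisfies (4). Both inequalities in (5) hold because their left sides are bounded and $|d_k|\ge M-H-L$. $\square$

**Proof of Lemma 2.** Let $Z_i=(2h)^{-1}I\{|\xi_i-d_i|\le h\}$, so that $\hat\varphi_k=\max\{p,\,k^{-1}\sum_{i<k}Z_i\}$. The conditional mean $g_i=E_iZ_i$ is the average of $f_i$ over $[d_i-h,d_i+h]$. By P3,

$$|g_i-\varphi|\le L_\xi(|d_i|+h).$$

In particular $g_i\le C$. The martingale differences $Z_i-g_i$ are orthogonal and satisfy

$$E(Z_i-g_i)^2\le EZ_i^2=\frac{Eg_i}{2h}\le \frac Ch .$$

As $\varphi\ge p$, taking the maximum with $p$ does not increase the distance to $\varphi$. Hence

$$\|\hat\varphi_k-\varphi\|\le\Big\|\frac1k\sum_{i<k}(Z_i-g_i)\Big\|+\frac{L_\xi}k\sum_{i<k}\big(\|d_i\|+h\big)
\le C\Big(\frac1{\sqrt{kh}}+\frac mk+\sqrt\gamma+h\Big),$$

where we used $|d_i|\le C$ for $i<m$ and Theorem 1 for $i\ge m$. Since $k\ge\epsilon n$ and $m\le Cnh$, each of the four terms is at most $C\sqrt\gamma$ by (3). $\square$

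## References

[1] E. Belitser. On asymptotic expansion of pseudovalues in nonparametric median regression. *Statistics & Decisions*, 22(1), 2004. Theorem numbers refer to the preprint version.

[2] E.N. Belitser and A.P. Korostelev. Pseudovalues and minimax filtering algorithms for the nonparametric median. *Advances in Soviet Mathematics*, 12:115–124, 1992.

[3] E. Belitser and P. Serra. On properties of the algorithm for pursuing a drifting quantile. *Automation and Remote Control*, 74:613–627, 2013.

[4] E. Belitser and P. Serra. Online tracking of a predictable drifting parameter of a time series. arXiv:1306.0325.

[5] E. Belitser and S. van de Geer. On robust recursive nonparametric curve estimation. In *High Dimensional Probability II*, Progr. Probab. 47, 391–404. Birkhäuser, 2000.

[6] J. Cutler, D. Drusvyatskiy and Z. Harchaoui. Stochastic optimization under distributional drift. arXiv:2108.07356.

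[7] N. Kallus and M. Oprescu. Robust and agnostic learning of conditional distributional treatment effects. arXiv:2205.11486.

[8] A.P. Korostelev. Asymptotic minimax filtering of nonparametric signals. Technical report, Institute of System Studies, Moscow, 1987.

[9] H. Robbins and S. Monro. A stochastic approximation method. *Annals of Mathematical Statistics*, 22:400–407, 1951.

[10] J. Tukey. Bias and confidence in not quite large samples. *Annals of Mathematical Statistics*, 29:614, 1958.
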